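# An Algebraic Product Formula for the Joint Queue-Length Distribution of the Non-Preemptive Multi-Server Priority Queue with Level-Dependent Phase-Type Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint queue-length generating function is obtained for the stable non-preemptive priority queue with any number of identical servers and priority levels, marked Markovian arrivals, and a separate phase-type service distribution for each level. It is an ordered product of matrix factors, one per level. For Poisson arrivals and a common exponential service rate, it reduces to the formula of Zuk and Kirszenblat. The factors are determined by finitely many quadratic matrix equations, without truncating any queue, and the generating function is therefore algebraic. The Laplace transform of the time-dependent distribution is also found. The equations have size exponential in the number of levels. For Poisson arrivals, a second method approximates the matrices in the factors at polynomial cost, with an explicit error bound.

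## 1. Introduction

Our subject is the joint distribution of the numbers of waiting clients in a queue with $c$ servers and $K$ non-preemptive priority levels, level 1 being the highest. Zuk and Kirszenblat [18] solved this problem for Poisson arrivals of rates $\lambda_k$ and one exponential service rate $\mu$, extending the two-level solution of Cohen [3]. Put $r_k=\lambda_k/(c\mu)$ and $r=\sum_k r_k<1$. After relabelling, their probability generating function (PGF), conditional on all servers being busy, is

$$
(1-r)\prod_{k=1}^K\frac{1-z_k\zeta_k}{1-z_k\zeta_{k-1}},
\qquad
\zeta_k^2-\Big(1+r-\sum_{i>k}r_iz_i\Big)\zeta_k+\sum_{i\le k}r_i=0, \tag{1}
$$

where $\zeta_k$ is the larger root. They caution that their closed form might be lost when the service rates differ.

We show that the product structure persists for unequal rates, for level-dependent phase-type service, and for correlated arrivals. The PGF, resolved into a row vector by the arrival and service phases, is

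$$
F(z)=p_0\,\Phi_K\Phi_{K-1}\cdots\Phi_1,
\qquad
\Phi_k=(B_k+z_kM_k)(B_k+z_kM_{k-1})^{-1}. \tag{2}
$$

Here the $B_k$ are rate matrices of the model and $p_0$ comes from a finite linear system. The matrix $M_k$ replaces $-\zeta_k$, and is determined by $k$ quadratic matrix equations.

Earlier exact work on level-dependent service mostly concerns two levels or one server. Gail, Hantler and Taylor [7] and Kao and Narayanan [9] treat the two-level M/M/$c$ queue with unequal rates. For the multi-level M/G/1 queue, the joint PGF at departures is given by Takagi [14], and Boon et al. [2] show how to pass to arbitrary epochs. Takine [15] finds the marginals for one server with Markovian arrivals. In other directions, Wagner [17] studies several servers with non-renewal input and a common service distribution, and Van Houdt and Blondia [16] analyse three-level queues through tree-like processes. To our knowledge, no exact joint PGF has been given for general $K$ and $c$ with unequal rates, even for the M/M/$c$ queue.

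We eliminate the levels one at a time, using the first-passage matrices of Neuts [12]. Sleptchenko et al. [13] used such a nested elimination for a single exponential server. With several servers the matrices no longer commute, and each level beyond the first leads to an equation with infinitely many terms. Our main step is to close these equations by giving each level its own factor in a Kronecker product. Finite polynomial systems and quantifier elimination play a similar role for probabilistic pushdown automata [5] and some higher-order recursive programs [4, 11].

The model is as follows. Clients arrive singly according to a marked Markovian arrival process [8] with matrices $D_0,\dots,D_K$ of order $m_{\rm a}$. For $k\ge1$, the matrix $D_k$ contains the rates of phase transitions that bring a level-$k$ client. The generator $D=\sum_{k=0}^KD_k$ is irreducible, and the mean arrival rates $\lambda_k$ are positive.

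Service times are independent of each other and of the arrivals. At level $k$ they have the phase-type representation $(\alpha_k,T)$ of order $m_{\rm s}$, with $\alpha_k\mathbf 1=1$ and mean $\tau_k$. A common $T$ is no restriction, since $T$ may be block diagonal. The servers are identical and do not idle while clients wait. A freed server takes the oldest client of the highest waiting level. We assume throughout that

$$
r\equiv\frac1c\sum_{k=1}^K\lambda_k\tau_k<1 .
$$

Section 2 gives the balance equations and a drift estimate. Section 3 derives the PGF, its time-dependent version, and consequences for the marginals. Section 4 concerns evaluation and inversion of the PGF. Section 5 contains two exact checks, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Stationary Balance Equations

The *phase* of the system records the arrival phase and the number of servers in each service phase. The states with an idle server form a finite set $\partial$. Every other state is a pair $(n,a)$, where $n\in\mathbb N_0^K$ counts the waiting clients and $a$ is one of

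$$
m=m_{\rm a}\binom{c+m_{\rm s}-1}{c}
$$

phases. Transitions from $(n,\cdot)$ are described by $m\times m$ matrices.

- $A_k$, for $k\ge1$, contains the rates of level-$k$ arrivals, $n\to n+e_k$.
- $B_k$ contains the rates of a completion followed by a level-$k$ service start, $n\to n-e_k$. It applies when $k$ is the smallest index with $n_k>0$.
- $A_0$ contains the rates of the other phase changes. Its diagonal is minus the total rate of all events.

When $n=0$, a completion leads into $\partial$. Let $Q$ be the generator, with boundary blocks $Q_{\partial\partial}$, $Q_{\partial0}$ and $Q_{0\partial}$. Choose the time unit so that the total event rate is at most 1 in every state. Let $X_t$ be the discrete-time chain with transition matrix $I+Q$, and put $P_0=I+A_0\ge0$.

We treat two problems together, through the equation

$$
p\,(Q-sI)+f=0 .
$$

In the *stationary problem*, $s=0$, $f=0$, and $p$ is the stationary distribution. In the *time-dependent problem*, $\operatorname{Re}s>0$, $f$ is the unit mass at the initial state, and $p$ is the Laplace transform of the state probabilities of the queue. In both cases we set $x=1/(1+s)$.

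Split $p$ and $f$ into row vectors $p_\partial,p_n$ and $f_\partial,f_n$. For $0\le k\le K$ define

$$
\Omega_k=\{(n,a):n_1=\dots=n_k=0\},
\qquad
F_k(z)=\sum_{n:\ n_1=\dots=n_k=0}p_nz^n .
$$

Thus $F_k$ depends only on $z_{k+1},\dots,z_K$, and $F_K=p_0$. We write $F=F_0$. The unconditional stationary PGF of the queue lengths is $p_\partial\mathbf 1+F(z)\mathbf 1$. With $\psi_0=\sum_nf_nz^n$, the balance equations become

$$
F_0\Big(A_0-sI+\sum_{i=1}^Kz_iA_i\Big)+\sum_{j=1}^K\frac{F_{j-1}-F_j}{z_j}B_j+p_\partial Q_{\partial0}+\psi_0=0, \tag{3}
$$

$$
p_\partial(Q_{\partial\partial}-sI)+p_0Q_{0\partial}+f_\partial=0. \tag{4}
$$

All our convergence estimates come from the expected workload. The equation $Du=cr\mathbf 1-\sum_{k\ge1}\tau_kD_k\mathbf 1$ has a solution $u$, because the stationary vector of $D$ annihilates its right side. Let $v(a)$ be the value of $u$ at the arrival phase plus the mean residual service times of the clients in service. Put

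$$
V=\sum_k\tau_kn_k+v(a),
$$

with $n=0$ on $\partial$. Let $\Delta<\infty$ be the largest absolute jump of $V$, and define

$$
\delta=c(1-r),\quad \theta=\delta/\Delta^2,\quad \gamma=e^{-\delta^2/(2\Delta^2)}<1,\quad y_k=e^{\theta\tau_k}>1,\quad h_a=e^{\theta v(a)} .
$$

Then $W\equiv e^{\theta V}$ equals $y^nh_a$ at $(n,a)$. We use the matrix norm $\|R\|=\max_a\sum_b|R_{ab}|h_b/h_a$. Let $\mathcal D$ be the polydisc $\{|z_k|\le y_k\text{ for all }k\}$, and $\mathcal T$ the torus $\{|z_k|=y_k\text{ for all }k\}$.

**Lemma 1.**

(i) Outside $\partial$ we have $(I+Q)W\le\gamma W$. In particular, for every $k\ge1$,

$$
\Big(P_0+\sum_{i=1}^Ky_iA_i+B_k/y_k\Big)h\le\gamma h . \tag{5}
$$

(ii) There is a unique stationary distribution, and $W^{3/2}$ has finite mean under it. From any initial state, $\sup_t\mathbb E\,W(X_t)^{3/2}<\infty$.

(iii) In stationarity $p_\partial d=c(1-r)$, where the column vector $d$ lists the numbers of idle servers.

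*Proof.* The vector of mean residual service times is $w=(-T)^{-1}\mathbf 1$. Since $Tw=-\mathbf 1$, each busy server contributes $-1$ to $QV$. Moving a client from the queue into service contributes zero on average, because $\alpha_kw=\tau_k$. The arrival process contributes $Du+\sum_k\tau_kD_k\mathbf 1=cr\mathbf 1$. Hence $QV=cr-b$, where $b$ is the number of busy servers.

Outside $\partial$, the increment $\xi$ of $V(X_t)$ has mean $-\delta$ and satisfies $|\xi|\le\Delta$. Hoeffding's lemma gives $\mathbb E\,e^{\vartheta\xi}\le\exp(-\vartheta\delta+\vartheta^2\Delta^2/2)$. Taking $\vartheta=\theta$ proves (i), and (5) is the case $n=e_k$.

The bound is still below 1 at $\vartheta=3\theta/2$. As $\partial$ is finite, $\mathbb E\,W(X_t)^{3/2}$ is bounded in $t$. The sublevel sets of $W$ are finite, so the time averages of the laws of $X_t$ are tight. Any limit point is stationary, and has the stated moment by Fatou's lemma.

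The empty state with a given arrival phase is accessible from every state: first move the arrival phase there, then complete all services. This gives uniqueness. Finally, $V$ is integrable, so $QV$ has stationary mean zero, which is (iii). ∎

In both problems, therefore, the series $F_k$ converge absolutely on $\mathcal D$.

## 3. Probability Generating Function

Let $\eta_k$ be the first time $t\ge0$ at which $X_t\in\Omega_k$. Define the first-passage matrices

$$
H_k^n(x,z)_{ab}=\mathbb E_{(n,a)}\big[x^{\eta_k}z^{n(\eta_k)};\ \text{the phase at time }\eta_k\text{ is }b\big],
\qquad G_k=H_k^{e_k}.
$$

Let $\mathcal R_k$ be the ring of formal power series in $x$ whose coefficients are $m\times m$ matrices of polynomials in $z_{k+1},\dots,z_K$. Then $H_k^n\in\mathcal R_k$. For a series in $z_k$, define substitution from the right by

$$
\mathcal S_k\Big(\sum_\ell R_\ell z_k^\ell\Big)=\sum_\ell R_\ell G_k^\ell .
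$$

This maps $\mathcal R_{k-1}$ to $\mathcal R_k$. Finally, put

$$
M_k=A_0-sI+\sum_{i=1}^KA_iH_k^{e_i},
\qquad
\psi_k=\sum_nf_nH_k^n . \tag{6}
$$

The following facts are proved in Appendix A.

**Lemma 2.** From every state outside $\partial$, the time $\eta_k$ is almost surely finite. Moreover:

(i) $H_k^{n+e_i}=z_iH_k^n$ for $i>k$. In particular, $H_k^{e_i}=z_iI$.

(ii) $H_k^n=\mathcal S_kH_{k-1}^n$ for $k\ge1$.

(iii) $G_k=x\{B_k+[P_0+\sum_{i\ge1}A_iH_k^{e_i}]G_k\}$ for $k\ge1$. Equivalently, $B_k+M_kG_k=0$.

(iv) $H_k^n(1/\gamma,y)\,h\le y^nh$.

By (iv), these series converge absolutely for $|x|\le1$ and $z\in\mathcal D$, and there $\|G_k\|\le y_k$. We claim that, for $0\le k\le K$,

$$
F_kM_k+\sum_{j>k}\frac{F_{j-1}-F_j}{z_j}B_j+p_\partial Q_{\partial0}+\psi_k=0 . \tag{7}
$$

The case $k=0$ is (3). Suppose (7) holds for $k-1$, and apply $\mathcal S_k$ to it. This is legitimate because all the series converge absolutely at $z_k=y_k$. Write $F_{k-1}=\sum_\ell\varphi_\ell z_k^\ell$, so that $\varphi_0=F_k$. By Lemma 2(ii), $\mathcal S_kM_{k-1}=M_k$ and $\mathcal S_k\psi_{k-1}=\psi_k$. By Lemma 2(iii),

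$$
\mathcal S_k\Big(F_{k-1}M_{k-1}+\frac{F_{k-1}-F_k}{z_k}B_k\Big)
=F_kM_k+\sum_{\ell\ge1}\varphi_\ell(M_kG_k+B_k)G_k^{\ell-1}=F_kM_k .
$$

The other terms do not involve $z_k$, and the claim follows. Subtracting consecutive cases of (7) gives

$$
F_{k-1}(B_k+z_kM_{k-1})=F_k(B_k+z_kM_k)+z_k(\psi_k-\psi_{k-1}). \tag{8}
$$

It remains to determine $M_k$ by finite means. Lemma 2(iii) is not a closed equation, since for $i<k$ the matrix $H_k^{e_i}$ arises from $G_i$ by $k-i$ nested substitutions into infinite series. Nor can $G_k$ simply be substituted into the equation for $G_i$, because $\mathcal S_k$ does not preserve products. Products *are* preserved if $G_k$ acts on a separate Kronecker factor, and the factors can be multiplied together afterwards. Appendix B carries this out, with the following outcome.

Let $\mathcal C$ be the linear map from matrices of order $m^2q$ to matrices of order $mq$ given by

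$$
\mathcal C(R\otimes R'\otimes Y)=RR'\otimes Y,
\qquad\text{that is,}\qquad
\mathcal C(Z)_{(a,i),(b,j)}=\sum_{e=1}^mZ_{(a,e,i),(e,b,j)} .
$$

Fix $k\ge1$ and $z_{k+1},\dots,z_K$. Introduce unknown matrices $Z_1,\dots,Z_k$, where $Z_j$ has order $m^{k-j+1}$. Define matrices of that same order by

$$
R^{[j]}=R\otimes I_{m^{k-j}},
\qquad
Z_{i|j}=
\begin{cases}
\mathcal C^{\,j-i}(Z_i), & i\le j,\\
I_{m^{i-j}}\otimes Z_i, & j<i\le k,\\
z_iI, & i>k.
\end{cases}
$$

The finite system for level $k$ is

$$
B_j^{[j]}+\Big[(A_0-sI)^{[j]}+\sum_{i=1}^KA_i^{[j]}Z_{i|j}\Big]Z_j=0,
\qquad j=1,\dots,k. \tag{9}
$$

Its solutions are the fixed points of the simultaneous iteration

$$
Z_j\ \leftarrow\ x\Big\{B_j^{[j]}+\Big[P_0^{[j]}+\sum_{i=1}^KA_i^{[j]}Z_{i|j}\Big]Z_j\Big\},
\qquad j=1,\dots,k. \tag{10}
$$

**Theorem 1.** Consider the queue of Section 1, with $r<1$.

(a) For $\operatorname{Re}s\ge0$ and $z\in\mathcal D$, the iteration (10), started from zero, converges to a solution of (9). For real $s\ge0$ and $z\ge0$, this is the entrywise least non-negative solution. In terms of the limit,

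$$
M_k=A_0-sI+\sum_{i=1}^KA_iZ_{i|k},
\qquad
H_k^n=\mathcal C^{\,k-1}\big(Z_{1|1}^{n_1}\cdots Z_{K|1}^{n_K}\big). \tag{11}
$$

Using the $t$-th iterate in (11) gives $M_k$ with an error of norm at most $\gamma^t$.

(b) Let $s=0$, so that $M_0=A_0+\sum_{i\ge1}z_iA_i$. The inverses in (2) exist on $\mathcal T$ and on a dense subset of $\mathcal D$. Wherever they exist, the stationary PGF $F(z)$ is given by (2).

(c) With $s=0$, the stationary vector $(p_\partial,p_0)$ is the unique solution of

$$
(p_\partial,p_0)\begin{pmatrix}Q_{\partial\partial}&Q_{\partial0}\\ Q_{0\partial}&M_K\end{pmatrix}=0,
\qquad p_\partial d=c(1-r). \tag{12}
$$

(d) Every component of the stationary $F(z)$ is an algebraic function, as are the unconditional PGF and its marginals. If the entries of all $D_k$, $\alpha_k$ and $T$ are rational, then every stationary probability and every joint queue-length moment is an algebraic number.

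*Proof.* Part (a) is proved in Appendix B and part (d) in Appendix C.

For (b), write $x(M_{k-1}+B_k/z_k)=R-I$, where

$$
R=x\Big(P_0+\sum_{i=1}^KA_iH_{k-1}^{e_i}+B_k/z_k\Big).
$$

On $\mathcal T$, Lemma 2(iv) and (5) give $\|R\|\le\gamma<1$. Thus $B_k+z_kM_{k-1}$ is invertible there, for any $\operatorname{Re}s\ge0$. The product of the $K$ determinants is continuous on $\mathcal D$, holomorphic inside, and not identically zero. It is therefore non-zero on a dense set. In stationarity all $\psi_k$ vanish, so (8) reads $F_{k-1}=F_k\Phi_k$, which gives (2).

For (c), equations (12) follow from (4), the case $k=K$ of (7), and Lemma 1(iii). Adding $I$ to the block matrix gives the transition matrix of $X_t$ observed only on the finite set $\partial\cup\Omega_K$. One state is accessible from all others, so the left null space of the block matrix has dimension one. The normalization fixes the scale. ∎

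For $k=1$, the system (9) is the usual quadratic equation of a quasi-birth-and-death process. For $k=2$, with $A'=A_0-sI+\sum_{i>2}z_iA_i$, it reads

$$
\begin{aligned}
B_1\otimes I+\big[A'\otimes I+(A_1\otimes I)Z_1+A_2\otimes Z_2\big]Z_1&=0,\\
B_2+\big[A'+A_1\mathcal C(Z_1)+A_2Z_2\big]Z_2&=0,
\end{aligned} \tag{13}
$$

and $M_2$ is the bracket in the second line.

### 3.1. Time-Dependent Probabilities

**Theorem 2.** Let $r<1$ and $\operatorname{Re}s>0$, and start the queue in any state. With $M_k$ and $\psi_k$ given by (6) and (11),

$$
(p_\partial,p_0)=-(f_\partial,\psi_K)\begin{pmatrix}Q_{\partial\partial}-sI&Q_{\partial0}\\ Q_{0\partial}&M_K\end{pmatrix}^{-1}.
$$

On $\mathcal T$, and wherever else in $\mathcal D$ the inverses exist,

$$
F=p_0\Phi_K\cdots\Phi_1+\sum_{k=1}^Kz_k(\psi_k-\psi_{k-1})(B_k+z_kM_{k-1})^{-1}\Phi_{k-1}\cdots\Phi_1 .
$$

The sum vanishes if no client is waiting initially.

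*Proof.* The block matrix equals $R-(1+s)I$, where $|R|$ is bounded entrywise by the stochastic matrix in the proof of Theorem 1(c). It is invertible because $|1+s|>1$. The first formula now follows from (4) and (7), and the second by iterating (8). If no client is waiting initially, then $\psi_k=f_0$ for all $k$. ∎

### 3.2. Marginal Probabilities

Let $\mathcal P_k(z)$ be the stationary marginal PGF of $n_k$. It is the limit of $p_\partial\mathbf 1+F\mathbf 1$ as the other arguments tend to 1.

**Corollary 1.** Suppose the arrivals are Poisson and $r<1$. The stationary waiting time $\omega_k$ at level $k$ has the algebraic transform

$$
\mathbb E\,e^{-\xi\omega_k}=\mathcal P_k(1-\xi/\lambda_k),\qquad 0\le\xi\le\lambda_k .
$$

There are constants $C_k>0$ and $\rho_k>1$, and a rational number $\nu_k$, such that

$$
\Pr(n_k=\ell)\sim C_k\,\ell^{\nu_k}\rho_k^{-\ell}\qquad(\ell\to\infty).
$$

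*Proof.* We use the distributional form of Little's law [10]. Suppose a Poisson stream of rate $\lambda$ passes through a stationary system in arrival order, and each sojourn time $\omega$ is independent of later arrivals of that stream. Then the number present is mixed Poisson with parameter $\lambda\omega$. The level-$k$ waiting line meets these conditions, so $\mathcal P_k(z)=\mathbb E\,e^{\lambda_k(z-1)\omega_k}$.

Let $\rho_k\ge y_k>1$ be the radius of convergence of $\mathcal P_k$. It is finite, because an entire algebraic function is a polynomial, whereas all coefficients of $\mathcal P_k$ are positive. By Tonelli's theorem, the last expectation is finite for $0<z<\rho_k$. It therefore continues $\mathcal P_k$ analytically to the half-plane $\operatorname{Re}z<\rho_k$. Hence $\rho_k$ is the only singularity on the circle of convergence. An algebraic function with a single dominant singularity has coefficient asymptotics of the stated form [6, Section VII.7]. ∎

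## 4. FFT Method

As in [18], probabilities can be recovered from values of the PGF by a fast Fourier transform (FFT). We first reduce the cost of those values when the arrivals are Poisson, and then bound the inversion error in general.

### 4.1. Poisson Arrivals

The largest unknown in (9) has order $m^K$. When $A_i=\lambda_iI$, the Kronecker products can be avoided. Starting from $L_0=0$, define $m\times m$ power series $g_k(x)$ and $L_k(x)=\sum_{t\ge1}L_{k,t}x^t$ by

$$
g_k=xB_k+x(P_0+L_k)g_k,
\qquad
L_k=\lambda_kg_k+\sum_{t\ge1}L_{k-1,t}\,x^t(I-x\lambda_kg_k)^{-t}. \tag{14}
$$

These equations determine the coefficients degree by degree. Put $\beta_k=\sum_{i>k}\lambda_iz_i$.

**Theorem 3.** Suppose the arrivals are Poisson, $r<1$ and $s=0$. For $z\in\mathcal D$,

$$
M_k=A_0+\beta_kI+\sum_{t\ge1}\frac{L_{k,t}}{(1-\beta_k)^t}. \tag{15}
$$

Stopping the sum at $t=N$ leaves an error of norm at most $\gamma^N$. All $L_{k,t}$ with $k\le K$ and $t\le N$ can be computed with $O(KN^3m^3)$ additions and multiplications of non-negative numbers.

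*Proof.* Let $i\le k$, and consider a passage from $e_i$ to $\Omega_k$. Deleting the arrivals of levels $j>k$ leaves a passage without such arrivals. Conversely, any number of them may be inserted before each remaining step. Their weights $x\lambda_jz_jI$ are scalar, so

$$
H_k^{e_i}(x,z)=H_k^{e_i}\Big(\frac{x}{1-x\beta_k},\,0\Big). \tag{16}
$$

We check that $g_k=G_k(x,0)$ and $L_k=\sum_{i\le k}\lambda_iH_k^{e_i}(x,0)$ satisfy (14). The first equation is Lemma 2(iii). For the second, set $z_j=0$ for $j>k$. By (16),

$$
\sum_{i<k}\lambda_iH_{k-1}^{e_i}=\sum_tL_{k-1,t}\,x^t(1-x\lambda_kz_k)^{-t}.
$$

Applying $\mathcal S_k$ and adding $\lambda_kg_k$ gives the second equation.

Now (6) and (16) give (15). The expansions converge absolutely by Lemma 2(iv), since (5) implies $|\beta_k|\le\sum_i\lambda_iy_i\le\gamma$.

Before $x$ is set to 1, the omitted terms form a series in $x$ and $z$ with non-negative coefficients. It contains only degrees above $N$ in $x$, and is dominated coefficientwise by $\sum_{i\le k}\lambda_iH_k^{e_i}$. By Lemma 2(iv), its norm at $x=1$ is at most $\gamma^{N+1}\sum_i\lambda_iy_i\le\gamma^N$.

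For the operation count, the series $J_t=(I-x\lambda_kg_k)^{-t}$ satisfy $J_0=I$ and $J_t=J_{t-1}+x\lambda_kg_kJ_t$. Together with (14), this yields the $O(N^2)$ coefficients needed at each level, in order of degree and then of $t$. Each requires $O(N)$ matrix products. ∎

For example, consider the M/M/$c$ queue with service rates $\mu_k$, and let $\kappa=\mu_{\max}/\mu_{\min}$. The total event rate is below $2c\mu_{\max}$, which we may normalize to 1. Then $\Delta=1/\mu_{\min}=2c\kappa$. An error of at most $\varepsilon$ in every $M_k$ is achieved with

$$
N=\big\lceil 8\kappa^2(1-r)^{-2}\ln(1/\varepsilon)\big\rceil,
\qquad m=\binom{c+K-1}{c}.
$$

For given $\kappa$, $r$ and $\varepsilon$, the cost is thus polynomial in $K$ when $c$ is fixed, and polynomial in $c$ when $K$ is fixed.

### 4.2. Joint Distribution

Return to general arrivals. By Theorem 1(b), formula (2) has no singularities on $\mathcal T$, not even removable ones. For $n\in\{0,\dots,N-1\}^K$, let $\tilde p_n$ be the result of applying the $N$-point trapezoidal rule in each coordinate to Cauchy's integral for $p_n$ over $\mathcal T$. A $K$-dimensional FFT produces all the $\tilde p_n$.

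Orthogonality of the roots of unity gives $\tilde p_n=\sum_{\ell\in\mathbb N_0^K}p_{n+N\ell}\,y^{N\ell}$. For $\ell\ne0$ we have $y^{N\ell}\le y_{\min}^{-N/2}y^{3(n+N\ell)/2}$. With exact values of $F$, the total error therefore satisfies

$$
\sum_{n\in\{0,\dots,N-1\}^K}\|\tilde p_n-p_n\|_1\le y_{\min}^{-N/2}\sum_{n\in\mathbb N_0^K}y^{3n/2}\,p_n\mathbf 1 .
$$

The last sum is finite by Lemma 1(ii).

## 5. Analytical Tests

The checks below are exact. No floating-point experiments are reported.

### 5.1. Aggregation Test

Suppose all $\alpha_k$ are equal, so that $B_k=B$, and let $s=0$. The top $k$ levels can then be merged, since $n_1+\dots+n_k$, the remaining queue lengths and the phase form a Markov chain. Hence $H_k^{e_i}=G_k$ for all $i\le k$. Lemma 2(iii) becomes a single equation of order $m$:

$$
B+\Big(A_0+\sum_{i>k}z_iA_i\Big)G_k+(A_1+\dots+A_k)G_k^2=0 .
$$

In the setting of [18] we also have $m=1$. Dividing all rates by $c\mu$, which leaves (2) unchanged, gives $B=1$, $A_i=r_i$ and $A_0=-(1+r)$. For $z\in[0,1]^K$ we have $0<G_k\le1$, while the product of the two roots exceeds 1. So $G_k$ is the smaller root, and $M_k=-1/G_k=-\zeta_k$.

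The probability of an empty queue, given that all servers are busy, is $1-r$ in the M/M/$c$ queue. Thus (2) reduces to (1).

### 5.2. Ordering Test

Take $K=2$. The three-step passages from $e_1$ to $\Omega_2$ have total weight

$$
P_0^2B_1+A_1B_1^2+A_2B_1B_2 .
$$

In the last term a level-2 client arrives, but the waiting level-1 client starts first. Expanding (13) in $x$, we find that the coefficient of $x^3$ in $Z_1$ is

$$
(P_0^2B_1+A_1B_1^2)\otimes I+A_2B_1\otimes B_2 ,
$$

and $\mathcal C$ maps this to the correct weight.

The same equations with $m\times m$ unknowns and no Kronecker products would give $A_2B_2B_1$, which serves the clients in the wrong order. The two products already differ for one exponential server with unequal rates.

## 6. Conclusions

The product formula of [18] extends, in matrix form, to stable queues with identical servers, marked Markovian arrivals and level-dependent phase-type service. Its square roots are replaced by solutions of finite quadratic systems, so the PGF remains algebraic for every $K$ and $c$. The same systems give the Laplace transform of the time-dependent distribution.

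We do not claim an expression in radicals. We also leave open whether a system of size polynomial in $K$ and $m$ exists for general Markovian arrivals.

## Appendix A. First-Passage Matrices

We prove Lemma 2. The set $\partial$ is entered only from $\Omega_K\subseteq\Omega_k$. A chain started outside $\partial$ therefore stays outside it up to time $\eta_k$. By Lemma 1(i), the process $\gamma^{-t}W(X_t)$, stopped at $\eta_k$, is a non-negative supermartingale. Since $W$ is bounded away from zero, $\eta_k$ is finite almost surely. Fatou's lemma gives (iv).

Before $\eta_k$, a client of one of the levels $1,\dots,k$ is always waiting. The transition probabilities then do not depend on $n_i$ for $i>k$, and those coordinates do not decrease. This proves (i).

Now start from $\ell e_k$ with $\ell\ge1$, and stop when $n_k$ first equals $\ell-1$. A level-$k$ service starts only when the higher queues are empty, so $n_1=\dots=n_{k-1}=0$ at that time. Until then $n_k\ge\ell$. The stopped path is thus a translate of a passage from $e_k$ to $\Omega_k$, with the same transition probabilities. The strong Markov property and (i) give $H_k^{\ell e_k}=G_kH_k^{(\ell-1)e_k}$, and hence $H_k^{\ell e_k}=G_k^\ell$.

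From a general $n$, apply the strong Markov property at $\eta_{k-1}\le\eta_k$. If $n_k=\ell$ at that time, the rest of the passage multiplies the weight on the right by $G_k^\ell$. This proves (ii).

By (i) and (ii),

$$
H_k^{n+e_k}=\mathcal S_k(z_kH_{k-1}^n)=H_k^nG_k .
$$

Conditioning on the first step from $e_k$ gives

$$
G_k=x\Big\{B_k+P_0G_k+\sum_{i=1}^KA_iH_k^{e_i+e_k}\Big\},
$$

and (iii) follows. Its second form uses $x(A_0-sI)=xP_0-I$. ∎

## Appendix B. The Finite System

We prove Theorem 1(a), with $k$ fixed. In Steps 1–3, all matrix entries are formal series in $x$ with coefficients polynomial in $z$, so no question of convergence arises.

**Step 1: construction.** Put $Z_{i|k+1}=z_i$ for $i>k$. We construct $Z_k,Z_{k-1},\dots,Z_1$ in turn. Suppose that the matrices $Z_{i|j+1}$, $i>j$, of order $m^{k-j}$, have been defined and commute with one another. This holds for $j=k$. Define a map $\mathcal E_j$ on $\mathcal R_j$ by

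$$
\mathcal E_j\Big(\sum_{t,n}x^tR_{t,n}z^n\Big)=\sum_{t,n}x^t\,R_{t,n}\otimes\prod_{i>j}Z_{i|j+1}^{\,n_i},
\qquad\text{and set}\qquad Z_j=\mathcal E_j(G_j).
$$

Because the substituted matrices commute, $\mathcal E_j$ is a ring homomorphism. It sends a constant matrix $R$ to $R^{[j]}$. For $i>j$, it sends $z_iI$ to $I_m\otimes Z_{i|j+1}=Z_{i|j}$.

The elements $z_iI$ are central in $\mathcal R_j$, so their images commute with each other and with $Z_j=Z_{j|j}$. The construction can therefore continue. Each $Z_j$ has non-negative coefficients and is divisible by $x$, and $\mathcal E_k$ is the identity map.

**Step 2: contraction performs the substitution.** For $2\le j\le k$ we claim that

$$
\mathcal C\circ\mathcal E_{j-1}=\mathcal E_j\circ\mathcal S_j\qquad\text{on }\mathcal R_{j-1}. \tag{17}
$$

It suffices to check a monomial $Rz_j^\ell z^n$, where $z^n$ involves only the $z_i$ with $i>j$. By Step 1,

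$$
\mathcal E_{j-1}(Rz_j^\ell z^n)=R\otimes\Big(Z_j^\ell\prod_{i>j}Z_{i|j}^{\,n_i}\Big)=R\otimes\mathcal E_j(G_j^\ell z^n).
$$

The definition of $\mathcal C$ gives $\mathcal C(R\otimes Y)=R^{[j]}Y$ for every $Y$ of order $m^{k-j+1}$. The contraction of the last expression is therefore $\mathcal E_j(RG_j^\ell z^n)$, which proves (17).

**Step 3: the equations.** For $i\le j$, Lemma 2(ii) gives $H_j^{e_i}=\mathcal S_j\cdots\mathcal S_{i+1}G_i$. Repeated use of (17) then gives $\mathcal E_j(H_j^{e_i})=\mathcal C^{\,j-i}(Z_i)$. For $i>j$ we have $H_j^{e_i}=z_iI$. In every case,

$$
\mathcal E_j(H_j^{e_i})=Z_{i|j}. \tag{18}
$$

Applying $\mathcal E_j$ to Lemma 2(iii) for level $j$ shows that $Z=(Z_1,\dots,Z_k)$ is a fixed point of (10).

The case $j=k$ of (18) gives the formula for $M_k$ in (11). For the other formula, note that $H_1^n=G_1^{n_1}z_2^{n_2}\cdots z_K^{n_K}$, so $\mathcal E_1(H_1^n)=\prod_iZ_{i|1}^{n_i}$. Now apply (17) and Lemma 2(ii), $k-1$ times.

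**Step 4: convergence of the series.** We show by downward induction on $j$ that, at $x=1/\gamma$ and $z=y$,

$$
Z_j\,h^{\otimes(k-j+1)}\le y_j\,h^{\otimes(k-j+1)}. \tag{19}
$$

The cases already proved, together with $z_i=y_i$ for $i>k$, give $Z_{i|j+1}h^{\otimes(k-j)}\le y_ih^{\otimes(k-j)}$ for all $i>j$. All terms in $\mathcal E_j(G_j)$ are non-negative, so

$$
Z_j\,h^{\otimes(k-j+1)}\le\big(G_j(1/\gamma,y)h\big)\otimes h^{\otimes(k-j)} .
$$

Lemma 2(iv) now gives (19). Hence all the $Z_j$ converge absolutely for $|x|\le1/\gamma$ and $z\in\mathcal D$, and the identities of Step 3 hold for their values.

**Step 5: the iteration.** Write (10) as $Z\leftarrow x\Psi(Z)$. The map $\Psi$ is polynomial in $z$ and the entries of $Z$, with non-negative coefficients. Let $Z^{(t)}$ be the $t$-th iterate from zero. Induction on $t$ shows that

$$
0\le Z^{(t)}\le Z\ \text{ coefficientwise},
\qquad x^{t+1}\text{ divides }Z-Z^{(t)} .
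$$

For $|x|\le1$ and $z\in\mathcal D$, it follows that $|Z-Z^{(t)}|\le\gamma^{t+1}Z(1/\gamma,y)$ entrywise. Thus the iteration converges to $Z$.

The map $\mathcal C$ is linear with non-negative coefficients. By (18), Lemma 2(iv) and (5), the approximation $M_k^{(t)}$ satisfies

$$
|M_k-M_k^{(t)}|\,h\le\gamma^{t+1}\sum_{i=1}^kA_iH_k^{e_i}(1/\gamma,y)\,h\le\gamma^{t+1}\sum_{i=1}^ky_iA_ih\le\gamma^th .
$$

Finally, let $s\ge0$ and $z\ge0$, and let $Y$ be any non-negative solution of (9). Monotonicity of $\Psi$ gives $Z^{(t)}\le Y$ for all $t$, so $Z\le Y$. ∎

## Appendix C. Algebraicity

We prove Theorem 1(d), using two standard facts [1, Chapters 2 and 5].

- By the Tarski–Seidenberg theorem, a set defined by a first-order formula over the ordered field $\mathbb R$ is semialgebraic. If the formula has rational coefficients, the defining polynomials can be chosen with rational coefficients.
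- The graph of a semialgebraic function of $q$ variables has dimension at most $q$. It therefore lies in the zero set of a non-zero polynomial in $q+1$ variables.

The statement that $Z$ is the least non-negative solution of (9) is a first-order formula in $(z,Z)$. Hence each $M_k$ is semialgebraic on $[0,1]^K$.

The product of the determinants inverted in (2) is analytic and not identically zero. It is thus non-zero on a dense semialgebraic subset of this cube, and on that subset $F$ is semialgebraic by (2). Since $F$ is continuous, its graph over the cube is the closure of its graph over the subset. So $F$ is semialgebraic on the whole cube. The same holds for the unconditional PGF, and for its restrictions obtained by setting some arguments to 1.

Each of these functions therefore satisfies a non-trivial polynomial equation on a real cube. By the identity theorem, the equation holds on the corresponding polydisc.

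If the data are rational, choose a rational time unit. By (9) and (12), $p_\partial$ and $F$ are then defined by formulas with rational coefficients. So is every partial derivative of $F$ at $z=0$ and at $z=\mathbf 1$, being an iterated one-sided limit. A real number defined by such a formula is algebraic. The entries of $p_\partial$ and these derivatives give all the stationary probabilities and factorial moments. ∎
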